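# Linear Formulations of Worst-Case Optimal Size for Monotonic Tree Network Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider locating $n$ new facilities on a tree network with $m$ vertices and $\ell$ tips (leaves), when the objective and the constraint functions are nondecreasing in the distances. Erkut, Francis, Lowe and Tamir showed that the tree can be replaced by a system of $O(n^3+mn^2+m^2n)$ linear inequalities. We give a system in the same variables with $O(mn+n^2\log\ell)$ inequalities. We then prove that this order is optimal in the worst case among all linear systems that represent the full vector of distances, even if arbitrary additional variables and equations are allowed. The matching lower bound holds for all trees with at most one branching vertex, for all trees whose branches have equal length, and for each fixed tree once $n$ is large enough.

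---

Many multifacility location problems on a tree can be converted to mathematical programs in which real variables stand for the distances. The tree then enters only through a system of linear inequalities. This paper asks how small that system can be.

Let $T$ be a tree with positive arc lengths, $m\ge2$ vertices and $\ell$ tips, and let $d$ be its distance function. Each vertex holds an existing facility. The new facilities may be placed at any points $X=(x_1,\dots,x_n)$ of $T$. The vector $D(X)$ lists all the distances $d(x_j,v)$, with $v$ a vertex, and $d(x_i,x_j)$, with $i<j$. Given nondecreasing functions $f_0,\dots,f_p$, the monotonic problem is the following.

**Problem PM**

$$\text{Minimize } f_0(D(X))\quad\text{subject to}\quad f_s(D(X))\le \beta_s,\quad s=1,\dots,p.$$

Let $Z$ be a real vector with corresponding entries $z_j(v)$ and $z_{ij}=z_{ji}$, and put

$$P=\{Z:\ D(X)\le Z\text{ for some }X\in T^n\}.$$

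A *formulation of size $R$* is a system of $R$ linear inequalities and any number of linear equations, in $Z$ and any additional variables $Y$, whose solution set $Q$ satisfies

$$Z\in P\iff Z^*\le Z\text{ for some }(Z^*,Y)\in Q.$$

The system may depend on $T$ and $n$ in any way, but it does not depend on the functions $f_s$.

Francis, Lowe and Ratliff (1978), abbreviated FLR, described $P$ by their separation conditions, which amount to factorially many inequalities. The main theorem of Erkut, Francis, Lowe and Tamir (1989), abbreviated EFLT, gives a formulation with

$$n(n-1)(n-2)/2+mn(m+n-2)/2$$

inequalities, besides $Z\ge0$. Special objectives have their own algorithms; see, for example, Erkut, Francis and Tamir (1992) for the minimax case. We know of no published formulation that improves on EFLT, and of no lower bound beyond dimension counting.

We prove three results.

1. Every tree has a formulation, without additional variables, of size at most $(2m-1)n+n(n-1)\lfloor\log_{3/2}\ell\rfloor$. For $m=50$ and $n=10$ this is at most 1,800, compared with 14,860 in EFLT.
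2. For every fixed tree and all sufficiently large $n$, every formulation has size at least $\frac15n^2\log_2\ell$.
3. The least size is $\Theta(mn+n^2\log\ell)$, with absolute constants and for every $n$, if $T$ has at most one branching vertex or its branch lengths differ by a factor of at most $n^{1/4000}$.

The upper bound builds on known ideas. Dearing and Langford (1975) converted tree problems to rectilinear ones, and FLR observed that most of their results also hold for Tchebyshev distances. Linial, London and Rabinovich (1995) embedded trees isometrically in Tchebyshev space of dimension $O(\log\ell)$. Their embedding and the separation conditions readily give a formulation of size $O((mn+n^2)\log\ell)$ with additional variables. Our construction removes those variables and the logarithm on the term $mn$.

Most of our work concerns the lower bound. An isometric Tchebyshev embedding is known to need at least $\log_2\ell$ coordinates (Fitzpatrick and Nowakowski 2000; Aksoy, Kılıç and Koçak 2020; see also Chalmers 2026), but a formulation need not come from an embedding. Bounds for unrestricted formulations of another polyhedron with a cubic description, the spanning tree polytope, were obtained recently by Pelleriti and Pokutta (2026) and Pelleriti (2026); we do not use them. We use the slack factorization of Yannakakis (1991) and adapt the random restriction method of Chan, Lee, Raghavendra and Steurer (2016). That method by itself loses far more than the logarithmic factor at issue here. We add a second moment estimate and a counting argument that lose only a constant factor.

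Section 1 gives the formulation. Section 2 proves the lower bound, with one lemma deferred to the Appendix. Section 3 identifies trees for which the bounds match, and Section 4 gives an example.

## 1. A Smaller Equivalent Program

We use the following result of FLR, in the direct path form of Tansel, Francis and Lowe (1980).

**Separation Conditions.** *A vector $Z\ge0$ belongs to $P$ if and only if*

$$z_{j_1}(u)+z_{j_1j_2}+\dots+z_{j_{L-1}j_L}+z_{j_L}(v)\ge d(u,v)\tag{1}$$

*for all distinct vertices $u,v$ and all sequences $j_1,\dots,j_L$ of distinct indices, $L\ge1$. For $Z\in P$, the sequential location procedure of FLR finds $X$ with $D(X)\le Z$ in $O(n(m+n))$ time.*

An *orientation* of $T$ gives each arc a direction. It *covers* a path if all arcs of the path point the same way along it. The next lemma is the construction of Linial, London and Rabinovich, with a proof included to fix the constant.

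**Orientation Lemma.** *There is a family $\Pi$ of at most $\lfloor\log_{3/2}\ell\rfloor$ orientations such that every path of $T$ is covered by one of them.*

**Proof.** Every path extends to one joining two tips. It therefore suffices to show that, for any tree and any nonempty vertex set $W$, at most $\log_{3/2}|W|$ orientations cover the paths joining distinct members of $W$. We use induction on $|W|$, the case $|W|=1$ being trivial.

For $|W|\ge2$, choose a vertex $o$ such that each component of $T-o$ contains at most half of $W$. Divide these components and the singleton $\{o\}$ into two groups, each containing at most two thirds of $W$. To do so, take as the first group a single part containing at least a third of $W$, or, if there is none, collect parts until a third is reached.

Let $T_1,T_2$ be the subtrees spanned by $o$ and the respective groups. Directing $T_1$ toward $o$ and $T_2$ away from $o$ covers all paths between the groups. By induction, the paths within each group need at most $\log_{3/2}|W|-1$ orientations. Since $T_1$ and $T_2$ share no arc, the two families can be merged in pairs. ∎

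Let $\Lambda$ be the total length of $T$. For an orientation $\pi$ and a real function $\zeta$ on the vertices, define the linear form

$$y_\pi(\zeta)=\frac12\sum_{(u,v)\in\pi}\bigl(\zeta(u)-\zeta(v)\bigr).$$

Regarding $z_j$ as a function on the vertices, consider the system

$$|z_j(u)-z_j(v)|\le d(u,v)\qquad\text{for all $j$ and all arcs }[u,v],\tag{2}$$

$$\sum_v(2-\deg v)\,z_j(v)\ge\Lambda\qquad\text{for all }j,\tag{3}$$

$$|y_\pi(z_i)-y_\pi(z_j)|\le z_{ij}\qquad\text{for all $i<j$ and }\pi\in\Pi.\tag{4}$$

The coefficients $2-\deg v$ are familiar from the inverse of a tree distance matrix (Graham and Lovász 1978).

**Theorem 1.** *A vector $Z$ belongs to $P$ if and only if some $Z^*\le Z$ satisfies (2)–(4). Thus (2)–(4) is a formulation of size at most*

$$(2m-1)n+n(n-1)\lfloor\log_{3/2}\ell\rfloor .$$

**Proof.** For a point $x$ of $T$, write $d_x(v)=d(x,v)$. As $x$ moves along an arc from $u$ to $v$, the difference $d_x(u)-d_x(v)$ increases at rate 2, while the differences across all other arcs stay constant. Hence

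$$|y_\pi(d_x)-y_\pi(d_{x'})|\le d(x,x'),\tag{5}$$

with equality when $\pi$ covers the path from $x$ to $x'$.

Let $\pi_w$ be the orientation away from a vertex $w$. Counting the arcs that enter and leave each vertex gives, for every $\zeta$,

$$\sum_{(u,v)\in\pi_w}\bigl(d(u,v)+\zeta(u)-\zeta(v)\bigr)=2\zeta(w)+\Lambda-\sum_v(2-\deg v)\zeta(v).\tag{6}$$

(⇒) We check that $Z^*=D(X)$ satisfies the system. The triangle inequality gives (2), and (5) gives (4). Taking $\zeta=d_w$ in (6) shows that $d_w$ satisfies (3) with equality. If $x$ lies on an arc $[u,v]$, then $d_x$ is a convex combination of $d_u$ and $d_v$, so it too satisfies (3).

(⇐) It suffices to show that every solution $Z$ of the system lies in $P$. Fix $j$ and a vertex $w$, and put $\xi=z_j-d_w$. For $(u,v)\in\pi_w$, condition (2) gives

$$\xi(u)-\xi(v)=d(u,v)+z_j(u)-z_j(v)\ge0.$$

By (6) and (3), these numbers sum to at most $2z_j(w)$. Therefore, for every orientation $\pi$,

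$$|y_\pi(z_j)-y_\pi(d_w)|\le z_j(w).\tag{7}$$

Together, (4) and (7) imply $Z\ge0$. Now consider an inequality (1), and choose $\pi\in\Pi$ covering the path from $u$ to $v$. By (4), (7) and the triangle inequality, the left side of (1) is at least $|y_\pi(d_u)-y_\pi(d_v)|=d(u,v)$. ∎

**Corollary.** *PM is equivalent to minimizing $f_0(Z)$ subject to $f_s(Z)\le\beta_s$, $s=1,\dots,p$, and (2)–(4).*

**Proof.** A feasible $X$ gives a feasible $Z=D(X)$ of the same value. From a feasible $Z$, the sequential location procedure produces $X$ with $D(X)\le Z$. By monotonicity, $X$ is feasible and its value is no larger. ∎

As in EFLT, arc lengths occur only on the right-hand sides. If a sparse matrix is wanted, introducing a variable for each $y_\pi(z_j)$ leaves $O((mn+n^2)\log\ell)$ nonzero coefficients.

## 2. A Lower Bound for Arbitrary Formulations

Throughout this section, $Q$ is the solution set of a formulation of size $R$. By definition, the $Z$-part of every point of $Q$ lies in $P$.

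**Dimension Lemma.** *Every vector $D(X)$ is the $Z$-part of a point of $Q$, and $R\ge(m-1)n+n(n-1)/2$.*

**Proof.** There are $(Z^*,Y)\in Q$ and $X'$ with $D(X')\le Z^*\le D(X)$. If $x'_j\ne x_j$, extend the path from $x'_j$ through $x_j$ to a tip $v$. Then $d(x'_j,v)>d(x_j,v)$, a contradiction. Thus $X'=X$ and $Z^*=D(X)$.

A direction that preserves the equations and the slacks of all $R$ inequalities is the direction of a line in $Q$. Its $Z$-part is zero, since $Z\ge0$ on $Q$. Hence the projection of $Q$ to the $Z$ variables has dimension at most $R$.

It remains to show that the constant 1, the functions $d(x_i,x_j)$, and the functions $d(x_j,u)-d(x_j,v)$ for arcs $[u,v]$ are linearly independent on $T^n$. In a vanishing combination, a mixed difference in $x_i$ and $x_j$ over two distinct points shows that the coefficient of $d(x_i,x_j)$ is zero. Moving one facility along one arc then shows that the corresponding arc coefficient is zero. ∎

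A *fan of order $k\ge2$* consists of distinct vertices $w_1,\dots,w_k$ and points $o_a\ne w_a$ such that $o_a$ lies on the path from $w_a$ to $w_b$ for every $b\ne a$. Its *spread* is

$$\max_{a,b}\ d(o_a,o_b)/d(o_a,w_a).$$

For example, the tips of $T$ and their neighbors form a fan of order $\ell$.

**Theorem 2.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and $h=\lfloor n^{1/2000}\rfloor$. If $T$ has a fan of order $k\le h$ and spread at most $h$, then every formulation has size*

$$R\ge\tfrac15\,n^2\log_2k.$$

*In particular, for each fixed tree, $R\ge\frac15n^2\log_2\ell$ for all sufficiently large $n$.*

The exponent $1/2000$ has not been optimized. In the proof we may assume $R\le hn^2$. We take $n_0$ large enough for the estimates below, and all implied constants are absolute. Put

$$L=h^{16},\qquad\gamma=h^{-11}.$$

We first compute the slacks of long path constraints at some simple locations. For $\omega\in\{0,1\}^n$ and $1\le a\le k$, let $X(\omega,a)$ place facility $j$ at $w_a$ if $\omega_j=1$ and at $o_a$ otherwise. With $\alpha_a=d(o_a,w_a)$, the distances are

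$$d(x_i,x_j)=\alpha_a|\omega_i-\omega_j|,\qquad d(x_j,w_a)=\alpha_a(1-\omega_j),$$

$$d(x_j,w_b)=d(o_a,w_b)+\alpha_a\omega_j\quad(b\ne a).$$

Take $b\ne c$ and a sequence $J=(j_1,\dots,j_L)$ of distinct indices. Write $\omega_J=(\omega_{j_1},\dots,\omega_{j_L})$. For a binary string $\sigma$, let $\mathrm{up}(\sigma)$ and $\mathrm{down}(\sigma)$ count the consecutive pairs 01 and 10. The number of maximal blocks of ones is

$$\mathrm{runs}(\sigma)=\sigma_1+\mathrm{up}(\sigma)=\sigma_L+\mathrm{down}(\sigma).$$

By substitution, the slack at $D(X(\omega,a))$ of inequality (1) for $w_b,J,w_c$ equals $2\alpha_aM_{bc}(\omega_J,a)$, where

$$M_{bc}(\sigma,a)=\begin{cases}\mathrm{up}(\sigma),&a=b,\\ \mathrm{down}(\sigma),&a=c,\\ \mathrm{runs}(\sigma)+\dfrac{d(w_b,o_a)+d(o_a,w_c)-d(w_b,w_c)}{2\alpha_a},&a\ne b,c.\end{cases}$$

Since $o_b$ lies on the path from $w_b$ to $w_c$, the last numerator is at most $2d(o_a,o_b)$. So in all cases

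$$0\le M_{bc}(\sigma,a)\le\mathrm{runs}(\sigma)+h\le2L.\tag{8}$$

For each $(\omega,a)$, fix a point of $Q$ with $Z$-part $D(X(\omega,a))$. Let $s_r(\omega,a)$ be the slack of the $r$th inequality of the formulation at that point, divided by $2\alpha_a$. Since (1) is valid on $Q$, Farkas' lemma gives multipliers $\lambda_r=\lambda_r(J,b,c)\ge0$ with

$$M_{bc}(\omega_J,a)=\sum_r\lambda_rs_r(\omega,a)\qquad\text{for all }\omega,a.\tag{9}$$

No constant term occurs, because (1) is tight at $\omega=0$, $a=b$. Discard any $s_r$ that is identically zero, and scale each of the others to have maximum 1. Then (8) gives $\lambda_r\le2L$.

From now on $\omega$ is uniformly distributed on $\{0,1\}^n$. For a function $g(\omega,a)$, write $\bar g(\omega)=\sum_ag(\omega,a)$. For an ordered pair $e=(i,j)$ of distinct indices, $\omega_e=01$ means $\omega_i=0$ and $\omega_j=1$.

The next lemma says that the slacks can nearly isolate the contribution of a single link of a path. Its proof is in the Appendix.

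**Localization Lemma.** *For all but a fraction $O(1/h)$ of the ordered pairs $e=(i,j)$, the following holds. For every $b\ne c$ there is a nonnegative combination $g$ of the functions $s_r$ such that*

(a) $\mathbf E[(g(\omega,b)-1)^2\mid\omega_e=01]\le\gamma$;

(b) $\mathbf E[g(\omega,c)\mid\omega_e=01]\le\gamma$;

(c) $\mathbf E[\bar g\,\mathbf 1\{\omega_i=\omega_j\}]\le\gamma$;

(d) $\mathbf E\,\bar g\le2h^2$.

**Proof of Theorem 2.** We assign inequalities to pairs of facilities, in a way that depends on $\omega$. On average each inequality will be assigned to a bounded number of pairs, while a typical pair with $\omega_e=01$ will need $\log_2k$ inequalities.

Let $F_r$ be the set of unordered pairs $\{i,j\}$ for which

$$\mathbf E[\bar s_r\mathbf 1\{\omega_i=\omega_j\}]\le h^{-5}\,\mathbf E\,\bar s_r.$$

Let $U_r(\omega)$ count the pairs in $F_r$ with $\omega_i=\omega_j$, and put $S_r=\{\omega:U_r(\omega)\le|F_r|/20\}$. The events $\omega_i=\omega_j$ are pairwise independent, so $U_r$ has mean $|F_r|/2$ and variance $|F_r|/4$. Also $\mathbf E[\bar s_rU_r]\le h^{-5}|F_r|\,\mathbf E\,\bar s_r$. The inequalities of Chebyshev and Markov give

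$$|F_r|\Pr(S_r)\le\frac{100}{81},\qquad \mathbf E[\bar s_r\mathbf 1\{\omega\notin S_r\}]\le20h^{-5}\,\mathbf E\,\bar s_r.\tag{10}$$

Both bounds are trivial when $F_r$ is empty. For $e=(i,j)$ define

$$I(e,\omega)=\{r:\ \{i,j\}\in F_r,\ \omega\in S_r\}.$$

For a given $\omega$, at most one ordering of a pair has $\omega_e=01$. The first bound in (10) therefore yields

$$\sum_e\mathbf E\bigl[\,|I(e,\omega)|\,\mathbf 1\{\omega_e=01\}\bigr]\le\frac{100}{81}R.\tag{11}$$

Now fix a pair $e$ for which the Localization Lemma holds. For $b\ne c$, let $g=\sum_r\theta_rs_r$ be the combination it supplies, and put

$$g^\circ(\omega)=\sum_{r\notin I(e,\omega)}\theta_r\bar s_r(\omega).$$

By (c), the terms with $\{i,j\}\notin F_r$ have total expectation at most $h^5\gamma=h^{-6}$. By (d) and (10), the terms with $\omega\notin S_r$ contribute at most $40h^{-3}$. Thus $\mathbf E\,g^\circ\le41h^{-3}$.

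Condition on the event $\omega_e=01$, which has probability $1/4$. By Markov's inequality, each of

$$g(\omega,b)\ge\tfrac34,\qquad g(\omega,c)\le h^{-8},\qquad g^\circ(\omega)\le\tfrac14,\qquad\bar g(\omega)\le h^5\tag{12}$$

fails with conditional probability $O(h^{-3})$. There are at most $h^2$ pairs $(b,c)$. So with conditional probability $1-O(1/h)$, (12) holds for all of them, each with its own $g$.

We claim that for such $\omega$ the set $I=I(e,\omega)$ has at least $\log_2k$ elements. Suppose not, so that $|I|\le h/2$. Define

$$I_a=\{r\in I:\ s_r(\omega,a)\ge h^{-6}\bar s_r(\omega)\},\qquad a=1,\dots,k.$$

Given $b\ne c$, (12) implies $\sum_{r\in I}\theta_rs_r(\omega,b)\ge1/2$. Hence some $r\in I$ satisfies

$$h^{-1}\le\theta_rs_r(\omega,b)\le\theta_r\bar s_r(\omega)\le h^5,\qquad\theta_rs_r(\omega,c)\le h^{-8}.$$

It follows that $s_r(\omega,b)\ge h^{-6}\bar s_r(\omega)>0$ and $s_r(\omega,c)\le h^{-7}\bar s_r(\omega)$, so $r\in I_b\setminus I_c$. The sets $I_1,\dots,I_k$ are thus distinct subsets of $I$. This gives $2^{|I|}\ge k$, a contradiction.

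Substituting the claim in (11), we obtain

$$\frac{100}{81}R\ \ge\ \bigl(1-O(1/h)\bigr)\,\frac{n(n-1)}4\,\log_2k.$$

Since $81/400>1/5$, the theorem follows. ∎

## 3. Trees for Which the Bounds Match

A *branching vertex* is one of degree at least three. A *branch* is a maximal path whose interior vertices all have degree two.

**Theorem 3.** *Let $n\ge1$, and suppose that either*

(i) *$T$ has at most one branching vertex, or*

(ii) *the longest branch of $T$ is at most $n^{1/4000}$ times as long as the shortest.*

*Then the least size of a formulation is $\Theta(mn+n^2\log\ell)$, with absolute constants.*

**Proof.** Theorem 1 gives the upper bound. The Dimension Lemma gives $R\ge mn/2$ and $R\ge n^2/2$. This settles the case $\ell=2$ and the case where $n$ is bounded by an absolute constant. It also settles the case $\ell>n^2$, because then

$$n^2\log_2\ell\le n\sqrt\ell\,\log_2\ell\le2mn.$$

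So let $n$ be large and $3\le\ell\le n^2$, and put $k=\min\{\ell,\lfloor n^{1/4000}\rfloor\}$. Then $3\le k\le h$ and $k\ge\ell^{1/16000}$. By Theorem 2, it suffices to find a fan of order $k$ and spread at most $h$.

In case (i), take $k$ tips and let every $o_a$ be the branching vertex. The spread is zero.

In case (ii), regard each branch as one arc. Start with the subtree formed by a branching vertex and all its arcs. While the subtree has fewer than $k$ tips, one of its tips is a branching vertex of $T$; add all remaining arcs at that vertex. Each step creates one interior vertex and increases the number of tips. We stop with at least $k$ tips and at most $k-2$ interior vertices. Any $k$ of these tips, with their neighbors in the subtree, form a fan of spread at most $(k-3)n^{1/4000}\le h$. ∎

Every tree can be given arc lengths that make its branches equally long. Hence, for every shape of tree and every $n$, the order in Theorem 1 is optimal in the worst case over arc lengths. We do not know whether smaller formulations exist for some trees whose branch lengths differ by more than (ii) allows.

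## 4. An Example

Let $T$ be a star with center $o$, unit arcs, and $\ell=2^\kappa$ tips labeled by the vectors $w\in\{-1,1\}^\kappa$. For $t=1,\dots,\kappa$, direct the arc $[w,o]$ toward $o$ exactly when $w_t=1$. Two tips differ in some coordinate, so these orientations cover every path. The system (2)–(4) becomes

$$|z_j(w)-z_j(o)|\le1,\qquad\sum_wz_j(w)-(\ell-2)z_j(o)\ge\ell,$$

$$\Bigl|\sum_ww_t\bigl(z_i(w)-z_j(w)\bigr)\Bigr|\le2z_{ij},\qquad t=1,\dots,\kappa.$$

Its size is $(2\ell+1)n+\kappa n(n-1)$. For fixed $\ell$ and $n\to\infty$, Theorem 2 shows that this is within a factor $5+o(1)$ of the size of the smallest formulation.

## Appendix

We prove the Localization Lemma, keeping the notation and assumptions of Section 2. Recall that $n\ge h^{2000}$, $R\le hn^2$, $k\le h$ and $L=h^{16}$.

**Fourier estimates.** For $f:\{0,1\}^N\to\mathbb R$, write $f=\sum_A\hat f(A)\chi_A$, where $\chi_A(\omega)=(-1)^{\sum_{j\in A}\omega_j}$. Then

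$$\sum_A\hat f(A)^2=\mathbf Ef^2,\qquad\mathbf E[f\mid\omega_B]=\sum_{A\subseteq B}\hat f(A)\chi_A.$$

The hypercontractive inequality (Bonami 1970; O'Donnell 2014, Chapter 9) states that

$$\sum_A\rho^{|A|}\hat f(A)^2\le\bigl(\mathbf E|f|^{1+\rho}\bigr)^{2/(1+\rho)},\qquad0<\rho\le1.\tag{13}$$

If $C$ is a uniformly random set of $K\ge1$ of the $N$ coordinates, then for every $\nu$,

$$\mathbf E_C\Bigl(\sum_{A\subseteq C,\ |A|\ge\nu}|\hat f(A)|\Bigr)^2\le3\sum_{|A|\ge\nu}\Bigl(\frac{K^2}{N}\Bigr)^{|A|}\hat f(A)^2.\tag{14}$$

To see this, apply the Cauchy–Schwarz inequality with $\sum_{A\subseteq C}K^{-|A|}=(1+1/K)^K<3$, and use $\Pr(A\subseteq C)\le(K/N)^{|A|}$.

**Significant coordinates.** Write $s_{ra}=s_r(\cdot,a)$ and $\mu_r=n^{-3}+\mathbf E\,\bar s_r$. Since $0\le s_{ra}\le1$, inequality (13) with $\rho=1/h$ gives

$$\sum_Ah^{-|A|}\hat s_{ra}(A)^2\le\mu_r^{2/(1+\rho)}\le n^{6/h}\mu_r^2\le2\mu_r^2.\tag{15}$$

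By (8) and (9), the multipliers for any $J,b,c$ satisfy

$$\sum_r\lambda_r\mu_r\le2LRn^{-3}+2kL\le3hL.\tag{16}$$

Put $\eta=h^{-61}$. Let $H_r$ be the union of all sets $A$ with $1\le|A|\le2$ such that $|\hat s_{ra}(A)|>\eta\mu_r/L^2$ for some $a$. By (15), each $a$ accounts for at most $2h^2L^4/\eta^2=2h^{188}$ such sets. Hence $|H_r|\le h^{190}$.

**A random path.** Choose $J=(j_1,\dots,j_L)$ uniformly among sequences of distinct indices. Independently, choose $t$ uniformly in $\{1,\dots,L-1\}$. Then $e=(j_t,j_{t+1})$ is a uniformly random ordered pair. We also regard $J$ and $e$ as sets. Put

$$\mathcal R_e=\{r:e\subseteq H_r\},\qquad\sigma^t=1^{t-1}\,0\,1\,0^{L-t-1},$$

where the exponents on the right denote repetition. We show that five conditions hold together with probability $1-O(1/h)$.

*Condition 1: $|H_r\cap J|\le2$ for every $r$.*

A union bound over triples shows that this fails with probability at most $R(h^{190}L/n)^3\le h^{619}/n$.

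*Condition 2: $\sum_{A\subseteq J,\,|A|\ge3}|\hat s_{ra}(A)|\le\eta\mu_r$ for all $r,a$.*

By (14) and (15), the expected square of the sum is at most $6(hL^2/n)^3\mu_r^2$. So the condition fails with probability at most $6Rk(hL^2/n)^3/\eta^2\le6h^{223}/n$.

*Condition 3: $|\mathcal R_e|\le h^{382}$.*

The expectation of $|\mathcal R_e|$ is at most $Rh^{380}/(n(n-1))\le2h^{381}$. So the condition fails with probability at most $2/h$.

*Condition 4:*

$$\sum_{r,r'\in\mathcal R_e}\sum_a\Bigl|\mathbf E[s_{ra}s_{r'a}\mid\omega_J=\sigma^t]-\mathbf E[s_{ra}s_{r'a}\mid\omega_e=01]\Bigr|\le h^{-100}.$$

Fix $t$ and a pair $e$ satisfying Condition 3. This determines the products in the sum, of which there are at most $h^{765}$. With $\omega_e$ set to 01, each product is a $[0,1]$-valued function of the other $n-2$ coordinates, and $J\setminus e$ is a uniformly random set of $L-2$ of them. By (14) with $\nu=1$, each absolute difference has expectation at most $2L/\sqrt n$. The sum therefore has expectation at most $2h^{-219}$, and the conditional probability of failure is at most $2h^{-119}$.

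To state the last condition, suppose that $J$ satisfies Conditions 1 and 2. Given $b\ne c$, take the multipliers in (9). For $B\subseteq J$ with $|B|\le2$, define the nonnegative functions

$$g^{bc}_B=\sum_{r:\,H_r\cap J=B}\lambda_rs_r,\qquad G^{bc}_B(\tau,a)=\mathbf E[g^{bc}_B(\omega,a)\mid\omega_B=\tau].$$

By Condition 1, every term of (9) occurs in exactly one $g_B^{bc}$.

If $H_r\cap J=B$, then

$$\bigl|\mathbf E[s_{ra}\mid\omega_J]-\mathbf E[s_{ra}\mid\omega_B]\bigr|\le\sum_{A\subseteq J,\ A\not\subseteq B}|\hat s_{ra}(A)|\le2\eta\mu_r.$$

Indeed, the sum contains at most $L^2$ sets of size one or two. None of them lies in $H_r$, so each contributes at most $\eta\mu_r/L^2$. Condition 2 bounds the rest.

Take conditional expectations in (9) given $\omega_J=\sigma$, and use (16). For every $\sigma$ and $a$ we get

$$\Bigl|M_{bc}(\sigma,a)-\sum_BG^{bc}_B(\sigma_B,a)\Bigr|\le\varepsilon,\qquad\varepsilon=6\eta hL=6h^{-44}.\tag{17}$$

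Here $\sigma_B$ consists of the entries of $\sigma$ in the positions that $B$ occupies in $J$.

*Condition 5: $\sum_{b\ne c}\sum_a\bigl(G^{bc}_e(00,a)+G^{bc}_e(11,a)\bigr)\le\gamma$.*

Fix $J$, and apply (17) and (8) to the two constant strings. They show that the left side, summed over all $L-1$ values of $t$, is at most $2h^3(1+h+\varepsilon)\le3h^4$. So the condition fails for a fraction at most $3h^4/((L-1)\gamma)\le4/h$ of the values of $t$.

**Verification of (a)–(d).** All five conditions hold with probability $1-O(1/h)$. Since $e$ is uniform, all but a fraction $O(1/h)$ of the ordered pairs arise from some $(J,t)$ satisfying them. Fix such $J$ and $t$. Given $b\ne c$, take $g=g^{bc}_e$ and omit the superscripts.

Property (c) follows from Condition 5.

For (d), every $\tau\in\{0,1\}^2$ in positions $t,t+1$ extends to a string with at most one block of ones. By (17) and (8), $G_e(\tau,a)\le1+h+\varepsilon\le2h$. Thus $\mathbf E\,\bar g\le2h^2$.

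For (b), the string $\sigma=0^t1^{L-t}$ has $M_{bc}(\sigma,c)=\mathrm{down}(\sigma)=0$. By (17), $G_e(01,c)\le\varepsilon\le\gamma$.

For (a), observe that $t,t+1$ is the only pair of positions, consecutive or not, in which $\sigma^t$ has a zero before a one. So for $B\ne e$, the assignment $\sigma^t_B$ extends to a nonincreasing string. On such a string $M_{bc}(\cdot,b)$ vanishes, and (17) gives $G_B(\sigma^t_B,b)\le\varepsilon$. There are at most $L^2-1$ sets $B\ne e$, and $M_{bc}(\sigma^t,b)=1$. Applying (17) to $\sigma^t$ gives

$$\mathbf E[g(\omega,b)\mid\omega_e=01]\ge1-L^2\varepsilon=1-6h^{-12}.\tag{18}$$

On the other hand, (9) implies $0\le g(\omega,b)\le1$ whenever $\omega_J=\sigma^t$. The combination $g$ involves only indices in $\mathcal R_e$, with coefficients at most $2L$. Expanding its square and using Condition 4, we find

$$\mathbf E[g(\omega,b)^2\mid\omega_e=01]\le1+4L^2h^{-100}=1+4h^{-68}.\tag{19}$$

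From (18) and (19),

$$\mathbf E[(g(\omega,b)-1)^2\mid\omega_e=01]\le12h^{-12}+4h^{-68}\le\gamma.$$

This proves (a), and with it the lemma. ∎

## References

AKSOY, A. G., M. KILIÇ AND Ş. KOÇAK. 2020. Isometric Embeddings of Finite Metric Trees into $(\mathbb R^n,d_1)$ and $(\mathbb R^n,d_\infty)$. arXiv:2002.00062.

BONAMI, A. 1970. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* **20**, 335–402.

CHALMERS, L. R. 2026. Isometric Embeddings of Trees: Why 32 Leaves Can Require Six Dimensions, and Bounds for Every Tree. arXiv:2608.16288.

CHAN, S. O., J. R. LEE, P. RAGHAVENDRA AND D. STEURER. 2016. Approximate Constraint Satisfaction Requires Large LP Relaxations. *J. ACM* **63**. arXiv:1309.0563.

DEARING, P. M., AND J. J. LANGFORD. 1975. The Multifacility Total Cost Location Problem on a Tree Network. Technical Report 209, Department of Mathematical Sciences, Clemson University.

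ERKUT, E., R. L. FRANCIS, T. J. LOWE AND A. TAMIR. 1989. Equivalent Mathematical Programming Formulations of Monotonic Tree Network Location Problems. *Opns. Res.* **37**, 447–461.

ERKUT, E., R. L. FRANCIS AND A. TAMIR. 1992. Distance-Constrained Multifacility Minimax Location Problems on Tree Networks. *Networks* **22**, 37–54.

FITZPATRICK, S. L., AND R. J. NOWAKOWSKI. 2000. The Strong Isometric Dimension of Finite Reflexive Graphs. *Discuss. Math. Graph Theory* **20**, 23–38.

FRANCIS, R. L., T. J. LOWE AND H. D. RATLIFF. 1978. Distance Constraints for Tree Network Multifacility Location Problems. *Opns. Res.* **26**, 570–596.

GRAHAM, R. L., AND L. LOVÁSZ. 1978. Distance Matrix Polynomials of Trees. *Adv. Math.* **29**, 60–88.

LINIAL, N., E. LONDON AND Y. RABINOVICH. 1995. The Geometry of Graphs and Some of Its Algorithmic Applications. *Combinatorica* **15**, 215–245.

O'DONNELL, R. 2014. *Analysis of Boolean Functions.* Cambridge University Press.

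PELLERITI, N. 2026. A Near-Cubic Lower Bound on the Extension Complexity of the Spanning Tree Polytope. Later version of arXiv:2612.14834.

PELLERITI, N., AND S. POKUTTA. 2026. A Superquadratic Lower Bound on the Extension Complexity of the Spanning Tree Polytope. arXiv:2612.14834, version dated December 9.

TANSEL, B. C., R. L. FRANCIS AND T. J. LOWE. 1980. Binding Inequalities for Tree Network Location Problems with Distance Constraints. *Trans. Sci.* **14**, 107–124.

YANNAKAKIS, M. 1991. Expressing Combinatorial Optimization Problems by Linear Programs. *J. Comput. System Sci.* **43**, 441–466.
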